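\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}

\title[Extracting a wave field from group means]{Extracting a periodic wave field from group means of big noisy data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The grouping method of Cheng, Zhang and Zhong reduces noisy samples on an interval to about as many numbers as the effective dimension $D$, and keeps the optimal order of numerical differentiation. We show that no choice of groups achieves this for wave fields. The field solves the wave equation on the torus $\T^d$, $d\ge2$, and starts at rest from a displacement in the unit ball of $H^k$, $k>d/2$. It is sampled on a uniform space-time grid with independent Gaussian noise of fixed variance. For $0\le j<k$ we determine, up to constants, the smallest $H^j$ confidence radius attainable from $M$ weighted means over disjoint groups of any shape. It contains an additional term whose exponent comes from the Strichartz inequality, and it is attained by Tikhonov regularization with groups that travel at the wave speed. The accuracy of the full data is kept exactly when $M\gtrsim D^{1+1/d}$. If each sample may enter $r$ groups with arbitrary weights, $M\gtrsim D^{1+c/r}$ is still necessary.
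\end{abstract}

\maketitle

\section{\bf Introduction}

Modern sensors deliver many more samples than one wishes to store, and each sample may be very noisy. A preprocessing step for such data should meet two requirements. It should be cheap, so that few numbers are stored and each sample updates only a few of them. It should also preserve the accuracy with which the underlying function and its derivatives can be recovered.

For numerical differentiation on an interval, Cheng, Zhang and Zhong \cite{czz} meet both requirements. They replace $L$ samples of a function in $H^k(0,1)$ by the means of $M$ consecutive groups and apply Tikhonov regularization to the means. If the noise variance $\sigma^2$ is not too small, the error $e$ satisfies, at a prescribed confidence level,
\begin{align}\label{czz}
\|e^{(j)}\|_{L^2}\le C_1M^{-(k-j)}+C_2\left(\sigma^2M/L\right)^{(k-j)/2k}.
\end{align}
For fixed $\sigma$ and $M\asymp L^{1/(2k+1)}$ this is the classical optimal order for ungrouped data \cite{stone}. This value of $M$ is the effective dimension, that is, the number of Fourier modes which can be told apart from the noise. The order of the method therefore cannot be improved. What remains is its scope, since grouping is proposed in \cite{czz} as a preprocessing step for ill-posed problems in general.

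Later results on this question are positive. For scattered data on an interval, Zhang, Cheng and Zhong \cite{zcz} gave an online spline method with $O(M)$ storage and $O(1)$ updates per sample. Griebel and Jahn \cite{gj} proved that averaging preserves the error rate for one-dimensional integral equations, and suggested extensions to higher dimensions. These are the works closest to ours. Sampling, local averaging and noise for Fourier integral operators were analysed microlocally in \cite{stef,st}. The design of groups for linear regression was related to clustering in \cite{jfm}, and rates for ungrouped samples at all noise levels are given in \cite{dnpps}. To our knowledge, a minimax lower bound over all groupings that exceeds the bounds from the dimension and from the full data has not been given for a problem of this kind.

In this manuscript we prove such a bound, together with a matching construction. The samples come from a solution of the wave equation on $[0,1)\times\T^d$, $d\ge2$, with zero initial velocity and initial displacement in the unit ball of $H^k$, $k>d/2$. Let $0\le j<k$ and $s=k-j$. For $L$ samples on a uniform grid and Gaussian noise of fixed variance, the best $H^j$ error attainable from $M$ disjoint groups has the order
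\begin{align}\label{intro}
M^{-\frac sd}+\Big(L\,M^{\frac{d-1}{d+1}}\Big)^{-\frac{s}{2k+2d-1}}+L^{-\frac{s}{2k+d}} .
\end{align}
The lower bound allows groups of any shape and any weights, chosen at random or sequentially. The middle term is caused by grouping itself, because it is absent for $M$ unrestricted linear statistics. With the effective dimension $D\asymp L^{d/(2k+d)}$, full accuracy takes $M\asymp D^{1+1/d}$ groups. For smaller $M$ the shape of the groups matters. Equal rectangular blocks cannot do better than $M^{-s/(d+1)}$, while \eqref{intro} is attained with thin planks which move at the wave speed, in different directions at different times.

Bounded overlap does not remove the obstruction. If each sample enters at most $r$ of the stored sums, full accuracy requires
\[
M\gtrsim D^{1+\frac{d-1}{d(rd+r-2)}},
\]
however the weights are chosen. In particular $O(D)$ sums can suffice only if $r\gtrsim\log D$. The exponent is sharp for $r=1$. We do not know whether it is sharp for $r\ge2$.

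Several of our tools come from elsewhere. The analytic input is the inequality of Strichartz \cite{str}. The planks have the shape of Knapp's example for that inequality, which also underlies the decompositions in \cite{sss,cd}. Bounding the trace of an information matrix is a standard approach to compressed data, see \cite{bho}. For overlapping groups we adapt the cell sampling method from data structure lower bounds \cite{ptw,larsen}.

Section 2 formulates the problem, describes the groups and collects auxiliary results. Section 3 proves a stability estimate for the groups, the lower bounds and the main theorem. Section 4 writes out the algorithm, and Section 5 compares the rates in an example.

\section{\bf Description of the method and some basic results}

\subsection{Formulation of the problem}
Fix an integer $d\ge2$ and real numbers $k>d/2$, $0\le j<k$ and $0<p<1$. Put
\[
s=k-j,\qquad \theta=\frac{d-1}{d+1}.
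\]
Unless stated otherwise, the positive constants $c,C$ and those implied by $\asymp$ depend only on $d,k,j,p$. Let $\T^d=\R^d/\Z^d$ and $\Omega=[0,1)\times\T^d$. For real functions on $\T^d$ we write
\[
\|f\|_k^2=\sum_{\xi\in\Z^d}\langle\xi\rangle^{2k}|\hat f(\xi)|^2,\qquad \langle\xi\rangle=\max(1,|\xi|),\qquad \|f\|=\|f\|_0 ,
\]
and $f^{\le K}$ denotes the part of $f$ with frequencies $|\xi|\le K$. The solution of $\partial_t^2y=\Delta y$, $y(0)=f$, $\partial_ty(0)=0$ is
\[
y=Wf,\qquad Wf(t,x)=\sum_{\xi}\hat f(\xi)\cos(2\pi|\xi|t)\,e^{2\pi\ii\xi\cdot x}.
\]
The series converges absolutely for $f\in H^k$. An approximation of $f$ in $H^j$ gives all derivatives of $y$ of order at most $j$ in $L^2(\T^d)$, uniformly in time.

Let $Z=\{0,\frac1n,\ldots,\frac{n-1}n\}^{d+1}\subset\Omega$ and $L=n^{d+1}$, and let $\mu$ be the uniform probability measure on $Z$. The samples are
\[
\widetilde y(z)=Wf(z)+\eta_z,\qquad z\in Z,
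\]
with independent $\eta_z\sim\mathcal N(0,\sigma^2)$. As in \cite{czz}, the noise should not be too small. We assume
\begin{align}\label{noise}
L^{-(2k-d)/2d}\le\sigma^2\le L ,
\end{align}
which holds for each fixed $\sigma>0$ when $L$ is large. We put
\[
\eps^2=\sigma^2/L,\qquad K_0=\eps^{-2/(2k+d)},\qquad D=K_0^d .
\]
Condition \eqref{noise} says that $1\le K_0\le n^{(d+1)/2d}$.

\begin{definition}
An $(M,r)$-scheme stores $M$ sums $\widetilde Y_i=\sum_{z}w_i(z)\widetilde y(z)$. The weight $w_i:Z\to\R$ may depend measurably on an independent random seed and on $\widetilde Y_1,\ldots,\widetilde Y_{i-1}$. For every realization, each $z$ must belong to at most $r$ of the groups $G_i=\{w_i\neq0\}$. An estimator $\widetilde f$ is a measurable function of the seed and the sums. It has confidence radius $R$ if
\[
P\big(\|\widetilde f-f\|_j\le R\big)\ge1-p\qquad\text{whenever }\|f\|_k\le1 .
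\]
The infimum of such $R$ over all $(M,r)$-schemes and estimators is denoted by $\cR_r(M)$.
\end{definition}

Disjoint groups correspond to $r=1$, and unrestricted linear statistics to $r=M$.

\subsection{The groups and the cost functional}\label{groups}
The construction depends on a frequency $K\ge1$ and an integer $\ell\ge1$ with $\ell^{d+1}\le K$. It also uses a constant $\delta\in(0,1/8]$, which is fixed in the proof of Theorem \ref{stab}.

A \emph{direction} is a pair $(a,v)$ with $a\in\{1,\ldots,d\}$, $v\in\R^d$, $v_a=1$, and $v_b\in\ell^{-1}\Z\cap[-1,1]$ for $b\neq a$. There are $J=d(2\ell+1)^{d-1}$ directions. Define
\[
B=\Big\lceil\frac{K}{\delta\ell}\Big\rceil,\qquad A=\ell B,\qquad U=\Big\lceil\frac{dK}{\ell^2J}\Big\rceil,\qquad T=\frac1{2UJ},\qquad h=\frac1{2\lceil 1/(\delta T)\rceil}.
\]
Since $J\le C\ell^{d-1}\le CK/\ell^2$, we have
\begin{align}\label{T}
2dK/\ell^2\le 1/T\le CK/\ell^2 .
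\end{align}

Cut the time interval $[0,\frac12)$ into $U$ rounds, each consisting of $J$ half-open layers of length $T$. In each round, assign every direction to one layer. For a layer $I$ with direction $(a,v)$ put $\omega=v/|v|$ and
\begin{align*}
Q&=\{x\in\R^d:\ A\,v\cdot x\in[-\tfrac12,\tfrac12),\ \ Bx_b\in[-\tfrac12,\tfrac12)\text{ for }b\ne a\},\\
\Gamma&=\{\gamma\in\T^d:\ A\gamma_a\in\Z,\ \ B\gamma_b\in\Z\text{ for }b\neq a\}.
\end{align*}
The sets $\gamma+Q$, $\gamma\in\Gamma$, tile $\T^d$: a point determines first the $\gamma_b$ and then $\gamma_a$. Hence the \emph{planks}
\[
P_\gamma=\{(t,x):\ t\in I,\ x\in\gamma+t\omega+Q\},\qquad\gamma\in\Gamma,
\]
tile $I\times\T^d$. The remaining part $\Omega'=[\frac12,1)\times\T^d$ is cut into half-open cubes of side $h$. We call the planks and the cubes \emph{cells}. Their number is at most
\begin{align}\label{count}
\frac{AB^{d-1}}{2T}+h^{-d-1}\le C_0(K/\ell)^{d+1},
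\end{align}
where $C_0$ depends on $d$ and $\delta$.

The group $G_i$ consists of the grid points of the $i$-th cell. Let $M_i(u)$ be the arithmetic mean of $u$ over $G_i$, and let $\widetilde Y_i=M_i(\widetilde y)$. We use the following version of the functional of \cite{czz}:
\begin{align}\label{Phi}
\Phi(g)=\sum_i\mu(G_i)\big(\widetilde Y_i-M_i(Wg)\big)^2+\alpha\|g\|_k^2,\qquad \alpha=\ell^{1-d}K^{-2k}.
\end{align}
It is continuous, coercive and strictly convex on $H^k$, so it has a unique minimizer $f_*$. The reconstruction is $\widetilde f=f_*^{\le K}$.

\subsection{Some results in statistics and on the wave equation}

\begin{lemma}\label{gauss}
Let $X$ be a Gaussian vector in $\R^\nu$ whose covariance has at least $\nu/2$ eigenvalues not smaller than $\lambda>0$. Then $P(|X-x|^2\le\lambda\nu/4)\le16/\nu$ for all $x\in\R^\nu$.
\end{lemma}
\begin{proof}
By Anderson's inequality \cite{and}, the probability of a ball of given radius is largest when its centre is $\E X$. With $\nu'=\lceil\nu/2\rceil$, the probability is therefore at most $P(\chi^2(\nu')\le\nu'/2)$. Chebyshev's inequality bounds this by $8/\nu'$.
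\end{proof}

\begin{theorem}[Strichartz \cite{str}]\label{strich}
Let $q=2/\theta=2(d+1)/(d-1)$. Every smooth solution of $\partial_t^2u=\Delta u$ on $\R\times\T^d$ satisfies
\[
\|u\|_{L^q(\Omega)}\le C\big(\|u(0)\|_{1/2}+\|\partial_tu(0)\|_{-1/2}\big).
\]
\end{theorem}

The inequality is proved in \cite{str} on $\R^d$, with homogeneous norms. The periodic form follows by multiplying the data by a fixed cutoff function and using the finite speed of propagation.

We need to pass between $\Omega$ and the grid. Let $u^\#$ be the function which equals $u(z)$ on the cube $\square_z=z+[0,\frac1n)^{d+1}$, $z\in Z$.

\begin{lemma}\label{grid}
{\rm(1)} Let $1\le K\le\Lambda n$ and $f=f^{\le K}$. Then, for every $E\subset Z$,
\begin{align}\label{local}
\int|Wf|^2d\mu\le C\|f\|^2,\qquad \int_E|Wf|^2d\mu\le CK\mu(E)^{1-\theta}\|f\|^2,
\end{align}
where $C$ also depends on $\Lambda$.

{\rm(2)} Let $1\le K\le n$, $f\in H^k$ and $y=Wf$. Then
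\[
\|y-y^\#\|^2_{L^2(\Omega)}\le C\frac Kn\big(\|f\|^2+K^{-2k}\|f\|_k^2\big).
\]
\end{lemma}
\begin{proof}
The Sobolev embedding on a cube and scaling give, for smooth $u$ and $a\in\{2,q\}$,
\begin{align}\label{cube}
\Big(\frac1L\sum_{z}\sup_{\square_z}|u|^a\Big)^{1/a}\le C\sum_{|\beta|\le d+1}n^{-|\beta|}\|\partial^\beta u\|_{L^a(\Omega)} .
\end{align}
If $f=f^{\le K}$, each $\partial^\beta Wf$ solves the wave equation. Its $L^2$ norm is at most $CK^{|\beta|}\|f\|$, and its $L^q$ norm is at most $CK^{|\beta|+1/2}\|f\|$ by Theorem \ref{strich}. So \eqref{cube} gives the first bound in \eqref{local} and $\|Wf\|_{L^q(\mu)}\le CK^{1/2}\|f\|$. H\"older's inequality gives the second bound.

For (2), put $K'=\sqrt{Kn}\le n$, $y_1=W(f^{\le K'})$ and $y_2=y-y_1$. Applying \eqref{cube} to the first derivatives of $y_1$ gives $\|y_1-y_1^\#\|_{L^2}^2\le C(K'/n)^2\|f\|^2$. Also $\|y_2\|_{L^2}^2\le K'^{-2k}\|f\|_k^2$. The discrete Parseval identity at each time and the Cauchy--Schwarz inequality give
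\[
\|y_2^\#\|_{L^2}^2\le\|f\|_k^2\,\max_{\xi}\sum_{\zeta\in\xi+n\Z^d,\ |\zeta|>K'}|\zeta|^{-2k}\le CK'^{-2k}\|f\|_k^2 ,
\]
because $2k>d$. Finally $(K'/n)^2=K/n$, and $K'^{-2k}\le (K/n)K^{-2k}$ since $k\ge1$.
\end{proof}

\section{\bf Main theoretical results}

We first show that the means over the groups of Section \ref{groups} determine $f$ up to frequency $K$, with a loss of $\ell^{d-1}$ in stability.

\begin{theorem}\label{stab}
There are constants $\delta,c_0,C$ with the following property. If $\ell^{d+1}\le K$ and $\ell^{d-1}K\le c_0n$, then all groups are nonempty, and every $f\in H^k$ satisfies
\begin{align}\label{sampling}
\|f\|^2\le C\ell^{d-1}\sum_i\mu(G_i)M_i(Wf)^2+CK^{-2k}\|f\|_k^2 .
\end{align}
\end{theorem}
\begin{proof}
Let $y=Wf$ and
\[
\|f\|_*^2=\|f\|^2+K^{-2k}\|f\|_k^2,\qquad \cE=\sum_{\text{cells }P}\frac1{|P|}\Big(\int_Py\Big)^2 .
\]
Until $\delta$ is fixed at the end of Step 3, the constants do not depend on it.

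\medskip
{\bf Step 1:} Low frequencies.

Let $f_0=f^{\le1/T}$ and $y_0=Wf_0$. Let $\Pi_h$ be the orthogonal projection of $L^2(\Omega')$ onto the functions that are constant on the cubes. We have $\int_{1/2}^1\cos^2(2\pi|\xi|t)\,dt\ge\frac14-\frac1{4\pi}>\frac18$ for all $\xi\in\Z^d$. With inner products in $L^2(\Omega')$, it follows that
\[
\tfrac18\|f_0\|^2\le(y,y_0)=(\Pi_hy,y_0)+(y,y_0-\Pi_hy_0)\le\cE^{1/2}\|f_0\|+C\frac hT\|f\|\,\|f_0\| ,
\]
where the last step uses the Poincar\'e inequality on each cube. As $h\le\delta T$,
\begin{align}\label{low}
\|f_0\|\le8\cE^{1/2}+C\delta\|f\| .
\end{align}

{\bf Step 2:} The frequencies seen by each layer.

Let $\Xi$ be the set of $\xi\in\Z^d$ such that $1/T<|\xi|\le K$ and $\xi_a=|\xi|_\infty$ for some $a$. We give each $\xi\in\Xi$ a direction $(a,v)$. Here $a$ is the first such index, and $v_b$ is $\xi_b/\xi_a$ rounded towards zero to a multiple of $1/\ell$. Thus
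\begin{align}\label{sector}
|\xi_b-\xi_av_b|\le\xi_a/\ell,\qquad \omega\cdot\xi>0 .
\end{align}

Choose a round whose planks contribute at most $\cE/U$ to $\cE$, and consider its layer $I$ with direction $(a,v)$. Define a linear map $u:\R^d\to\R^d$ by
\[
u_a(\zeta)=\zeta_a/A,\qquad u_b(\zeta)=(\zeta_b-\zeta_av_b)/B\quad(b\neq a),
\]
and write $\sinc x=\sin(\pi x)/(\pi x)$. The mean value of $y$ on $P_\gamma$ equals
\[
\sum_\zeta\hat f(\zeta)S(\zeta)\kappa(\zeta)e^{2\pi\ii\zeta\cdot\gamma},
\]
where
\[
S(\zeta)=\prod_{i=1}^d\sinc u_i(\zeta),\qquad \kappa(\zeta)=\frac1T\int_I\cos(2\pi|\zeta|t)\,e^{2\pi\ii t\omega\cdot\zeta}dt .
\]
The number $\kappa(\zeta)$ is a sum of two terms with moduli $\frac12|\sinc(T(|\zeta|\pm\omega\cdot\zeta))|$.

Since $Av_b\in B\Z$, the lattice dual to $\Gamma$ is $u^{-1}(\Z^d)$. Its elements $g_m=u^{-1}(m)$ have the components
\[
(g_m)_a=Am_a,\qquad (g_m)_b=Am_av_b+Bm_b .
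\]
By \eqref{sector}, the frequencies $\xi\in\Xi$ with direction $(a,v)$ satisfy $|u(\xi)|_\infty\le\delta$. They are therefore distinct modulo this lattice. For $\xi\in\Xi$ put
\[
\Theta(\xi)=\sum_{m\in\Z^d}(\hat fS\kappa)(\xi+g_m),
\]
where $S$, $\kappa$ and $g_m$ belong to the layer with the direction of $\xi$. Each plank has volume $T/\#\Gamma$. Parseval's identity on $\Gamma$, summed over the layers of the round, gives
\begin{align}\label{pars}
\sum_{\xi\in\Xi}|\Theta(\xi)|^2\le\frac{\cE}{UT}=2J\cE .
\end{align}

Consider the term $m=0$. By \eqref{sector} and \eqref{T},
\[
0\le|\xi|-\omega\cdot\xi=\frac{\dist(\xi,\R v)^2}{|\xi|+\omega\cdot\xi}\le\frac{dK}{\ell^2}\le\frac1{2T},
\]
while $|\xi|+\omega\cdot\xi>1/T$. Hence
\begin{align}\label{diag}
|\kappa(\xi)|\ge\frac12\Big(\frac2\pi-\frac1\pi\Big),\qquad |S(\xi)|\ge(2/\pi)^d .
\end{align}

{\bf Step 3:} The aliased frequencies.

Let $\xi\in\Xi$, $m\neq0$ and $\zeta=\xi+g_m$. If $m_i\ne0$, then $|u_i(\zeta)|\ge|m_i|/2$ and $|\sinc u_i(\zeta)|\le2\delta/|m_i|$. So $|S(\zeta)|\le2\delta\prod_i\langle m_i\rangle^{-1}$. This bound is not summable in $m$. The averaging in time supplies the missing decay:
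\begin{align}\label{decay}
|\kappa(\zeta)|\le\frac{C}{|m|_\infty}\,\frac{|\zeta|}{K}.
\end{align}
Indeed, if $|m_a|=|m|_\infty$, then $|\zeta|\ge A|m_a|/2\ge K|m|_\infty$, and $|\kappa|\le1$ gives \eqref{decay}. If $|m_b|=|m|_\infty$ for some $b\ne a$, then
\[
\dist(\zeta,\R v)\ge\frac{|\zeta_b-\zeta_av_b|}{\sqrt2}\ge\frac{B|m_b|}{2\sqrt2}\ge\frac{K|m_b|}{\ell}.
\]
Consequently $|\zeta|-|\omega\cdot\zeta|\ge K^2m_b^2/(2\ell^2|\zeta|)$. Now \eqref{decay} follows from $|\sinc x|\le1/|x|$ and \eqref{T}. Combining the two bounds,
\begin{align}\label{alias}
|S(\zeta)\kappa(\zeta)|\le C\delta\,\frac{|\zeta|}K\prod_{i=1}^d\langle m_i\rangle^{-1-1/d}.
\end{align}

We claim that for fixed $m$ the map $\xi\mapsto\xi+g_m$ is at most $d$-to-one on $\Xi$, although $g_m$ depends on the direction of $\xi$. Let $\xi,\xi'$ have the directions $(a,v)$, $(a,v')$ and the same image. Then $\xi_a=\xi_a'$ and $|\xi_b-\xi_b'|=A|m_a||v_b-v_b'|$. If $m_a\neq0$ and $v_b\neq v'_b$, this contradicts
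\[
|\xi_b-\xi_b'|\le\xi_a|v_b-v_b'|+2\xi_a/\ell\le3K|v_b-v_b'| ,
\]
since $A\ge8K$. Hence $\xi=\xi'$, which proves the claim.

As $k\ge1$, we have $\sum_\zeta(|\zeta|/K)^2|\hat f(\zeta)|^2\le\|f\|_*^2$. The product in \eqref{alias} is summable in $m$. The triangle inequality in $\ell^2(\Xi)$, with \eqref{pars}, \eqref{diag}, \eqref{alias} and the claim, now gives
\[
\Big(\sum_{\xi\in\Xi}|\hat f(\xi)|^2\Big)^{1/2}\le C(J\cE)^{1/2}+C\delta\|f\|_* .
\]
The set $\Xi\cup(-\Xi)$ contains all frequencies with $1/T<|\xi|\le K$, and $f$ is real. The frequencies above $K$ contribute at most $K^{-k}\|f\|_k$ to $\|f\|$. Together with \eqref{low},
\[
\|f\|\le C(J\cE)^{1/2}+C\delta\|f\|_*+K^{-k}\|f\|_k .
\]
We fix $\delta$ so that $C\delta\le1/2$, and obtain
\begin{align}\label{cont}
\|f\|^2\le C\ell^{d-1}\cE+CK^{-2k}\|f\|_k^2 .
\end{align}

{\bf Step 4:} Passage to the grid.

Lifted to $\R^{d+1}$, a cell $P$ is the set on which $d+1$ independent linear forms with bounded coefficients lie in given intervals. The lengths of these intervals are $T$, $1/A$, $1/B$ or $h$, and all of them are at least $c/K$. Let $P^\#$ be the union of the cubes $\square_z$ with $z\in P\cap Z$. It lies between the two parallelepipeds obtained by shrinking and enlarging each interval by $C/n$. Therefore
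\[
|P\triangle P^\#|\le C(K/n)|P| .
\]
For small $c_0$ we get $\frac12|P|\le|P^\#|=\mu(P\cap Z)\le2|P|$, so the groups are nonempty. Moreover,
\[
\Big|\int_Py\Big|\le\Big|\int_{P^\#}y^\#\Big|+\int_{P^\#}|y-y^\#|+\int_{P\triangle P^\#}|y| .
\]
Each point of $\Omega$ lies in one set $P^\#$ and in at most two sets $P\triangle P^\#$. By the Cauchy--Schwarz inequality and Lemma \ref{grid}(2),
\[
\cE\le C\sum_i\mu(G_i)M_i(y)^2+C\frac Kn\|f\|_*^2 .
\]
Insert this into \eqref{cont}. For small $c_0$ the term $C\ell^{d-1}(K/n)\|f\|^2$ is absorbed on the left, and \eqref{sampling} follows.
\end{proof}

\begin{lemma}\label{tikh}
Under the conditions of Theorem \ref{stab}, the reconstruction $\widetilde f=f_*^{\le K}$ satisfies
\[
\E\|\widetilde f-f\|_j^2\le CK^{2j}\big(K^{-2k}+\eps^2\ell^{d-1}K^d\big)\qquad\text{whenever }\|f\|_k\le1 .
\]
\end{lemma}
\begin{proof}
Put $(\mathcal Ag)_i=\mu(G_i)^{1/2}M_i(Wg)$. The vector with entries $\mu(G_i)^{1/2}\widetilde Y_i$ equals $\mathcal Af+\eps X$, where $X$ is standard Gaussian. Consider the inner product $[g,g']=\mathcal Ag\cdot\mathcal Ag'+\alpha(g,g')_k$ on $H^k$. Theorem \ref{stab} says that $\|g\|^2\le C\ell^{d-1}[g,g]$. The Euler equation of \eqref{Phi} gives $f_*-f=e_1+e_2$, where
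\[
[e_1,g]=-\alpha(f,g)_k,\qquad [e_2,g]=\eps X\cdot\mathcal Ag\qquad\text{for all }g\in H^k.
\]
Taking $g=e_1$ yields $[e_1,e_1]\le\alpha$, so $\|e_1\|^2\le CK^{-2k}$.

For $\|\phi\|=1$ define $\psi\in H^k$ by $[\psi,g]=(\phi,g)_0$ for all $g$. Then $[\psi,\psi]\le C\ell^{d-1}$. Hence $(\phi,e_2)_0=\eps X\cdot\mathcal A\psi$ has mean zero and variance at most $C\eps^2\ell^{d-1}$. Summing over a real orthonormal basis for the frequencies $|\xi|\le K$ gives $\E\|e_2^{\le K}\|^2\le C\eps^2\ell^{d-1}K^d$. It remains to note that $\|\widetilde f-f\|_j^2\le K^{2j}\|(e_1+e_2)^{\le K}\|^2+K^{2j-2k}$.
\end{proof}

We turn to the lower bounds. Let $V_K$ be the space of real functions with frequencies in $K/2<|\xi|\le K$, and let $\phi_1,\ldots,\phi_\nu$ be an $L^2$-orthonormal basis of it. Fix $\Lambda=\Lambda(d,p)\ge2$ so large that
\begin{align}\label{Lambda}
\nu\asymp K^d,\qquad \nu\ge2(K/\Lambda)^d,\qquad \nu>18/(1-p)\qquad\text{for all }K\ge\Lambda .
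\end{align}
Given weights $w_1,\ldots,w_M$, let $\mathcal P$ be the orthogonal projection of $L^2(\mu)$ onto their span. The information which they retain about $V_K$ is described by the matrix
\[
\cI=\Big(\int \mathcal PW\phi_a\,\mathcal PW\phi_b\,d\mu\Big)_{a,b=1}^\nu .
\]

\begin{lemma}\label{trace}
Let $\Lambda\le K\le\Lambda n$, and suppose that each $z$ lies in at most $r$ of the groups $G_i=\{w_i\ne0\}$. Then $\tr\cI\le C\min(M,K^d)$, and
\begin{align}
\tr\cI&\le CKM^\theta&&\text{if }r=1,\label{tr1}\\
(\tr\cI)^2&\le CK^{d+\frac1r}M^{1-\frac2{r(d+1)}}&&\text{for every }r\ge1.\label{trr}
\end{align}
The constants do not depend on $r$.
\end{lemma}
\begin{proof}
The matrix $\cI$ has rank at most $\min(M,\nu)$, and its norm is at most $C$ by \eqref{local}. This gives the first bound.

\medskip
{\bf Step 1:} Disjoint groups.

We omit the zero weights and normalize the others in $L^2(\mu)$, so that they are orthonormal. By the Cauchy--Schwarz inequality, \eqref{local} and concavity,
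\begin{align}\label{disj}
\tr\cI=\sum_i\ \sup_{f\in V_K,\ \|f\|=1}\Big(\int w_i\,Wf\,d\mu\Big)^2\le CK\sum_i\mu(G_i)^{1-\theta}\le CKM^\theta .
\end{align}

{\bf Step 2:} Reduction to sparse approximation.

Overlapping weights may be almost linearly dependent, so a different argument is needed. The right side of \eqref{trr} increases with $M$, and dependent weights can be omitted. We may thus assume $M\le L$.

Let $F(z)=(W\phi_1(z),\ldots,W\phi_\nu(z))\in\R^\nu$, so that $\int|F|^2d\mu\le C\nu$. Applying $\mathcal P$ to each component gives $\mathcal PF(z)=\sum_iw_i(z)\mathbf b_i$ with some vectors $\mathbf b_i\in\R^\nu$. Let $\Pi_z$ be the orthogonal projection of $\R^\nu$ onto the span of those $\mathbf b_i$ for which $z\in G_i$. Then
\[
\tr\cI=\int|\mathcal PF|^2d\mu=\int F\cdot\mathcal PF\,d\mu=\int\Pi_zF(z)\cdot\mathcal PF(z)\,d\mu(z).
\]
The Cauchy--Schwarz inequality gives
\begin{align}\label{sparse}
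\tr\cI\le\int|\Pi_zF(z)|^2d\mu(z).
\end{align}

{\bf Step 3:} Random selection of groups.

Cut each $G_i$ into as few pieces as possible with at most $\lceil rL/M\rceil$ points, and label these pieces with $\mathbf b_i$. Pieces of different groups are regarded as different. Since $\sum_i\#G_i\le rL$, there are at most $2M$ pieces. A point $z$ lies in $r(z)\le r$ pieces, and their union $N_z$ satisfies $\mu(N_z)\le2r^2/M$.

Keep each piece independently with probability $\rho\in(0,1]$. Let $\Pi$ be the orthogonal projection onto the span of the labels of the kept pieces, so that $\E\tr\Pi\le2\rho M$. Put $\chi(z)=\rho^{-r(z)}$ if all pieces containing $z$ are kept, and $\chi(z)=0$ otherwise. Then
\[
\E\chi(z)=1,\qquad \E\chi(z)\chi(z')\le1+\rho^{-r}\mathbf 1_{N_z}(z') .
\]
If $\chi(z)\neq0$, the range of $\Pi$ contains that of $\Pi_z$. With $X=\int\chi FF^{\top}d\mu$, it follows from \eqref{sparse} that
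\[
(\tr\cI)^2\le\big(\E\tr(\Pi X)\big)^2\le\E\tr\Pi\cdot\E\tr(X^2).
\]
For fixed $z$, the function $z'\mapsto F(z)\cdot F(z')$ equals $Wg$ with $g\in V_K$ and $\|g\|=|F(z)|$. Both parts of \eqref{local} apply to it. With $\beta=K(r^2/M)^{1-\theta}$ they give
\[
\E\tr(X^2)=\iint\E\chi(z)\chi(z')\,\big(F(z)\cdot F(z')\big)^2d\mu(z')\,d\mu(z)\le C\nu(1+\rho^{-r}\beta).
\]
If $\beta\le1$, the choice $\rho=\beta^{1/r}$ yields $(\tr\cI)^2\le CM\nu\beta^{1/r}$. If $\beta>1$, the same inequality follows from the first bound of the lemma. Since $1-\theta=2/(d+1)$ and $r^{1/r}\le2$, this proves \eqref{trr}.
\end{proof}

\begin{lemma}\label{bayes}
Let $K\ge\Lambda$. Suppose that a scheme has $M\le\nu/2$, or that all its realizations satisfy $\tr\cI\le C_1\eps^2K^{2k+2d}$. Then every confidence radius of an estimator based on this scheme is at least $cK^{-s}$, where $c$ also depends on $C_1$.
\end{lemma}
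\begin{proof}
Draw $f\in V_K$ with independent $\mathcal N(0,\tau^2)$ coefficients, where $\tau^2=K^{-2k}/(2\nu)$. Then
\[
P(\|f\|_k>1)\le P(\chi^2(\nu)>2\nu)\le2/\nu .
\]
For fixed weights, the stored sums are equivalent to the coefficients of $\widetilde y$ in an $L^2(\mu)$-orthonormal basis of the span of the weights. These coefficients carry independent noise of variance $\eps^2$. The posterior law of the coefficients of $f$ is therefore Gaussian, with covariance
\[
\Sigma=(\tau^{-2}\mathrm{Id}+\eps^{-2}\cI)^{-1}.
\]
The same holds for sequential schemes, with the realized matrix $\cI$ (compare \cite{tww}). Indeed, given the seed and the first $i-1$ sums, the weight $w_i$ is fixed, and observing $\widetilde Y_i$ conditions the Gaussian vector $(f,\eta)$ on one more linear equation. By induction, the final law is the same as if the realized weights had been fixed in advance.

Under either hypothesis, at least $\nu/2$ eigenvalues of $\cI$ are at most $C\eps^2\tau^{-2}$. In the first case they vanish. In the second case they are at most $2\tr\cI/\nu$, and $\nu\asymp K^d$. So $\Sigma$ has at least $\nu/2$ eigenvalues not smaller than $c\tau^2$.

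If $\widetilde f_V$ is the projection of an estimator $\widetilde f$ onto $V_K$, then $\|\widetilde f-f\|_j\ge(K/2)^j\|\widetilde f_V-f\|$. Lemma \ref{gauss}, applied to the posterior law, shows that the event $\|\widetilde f-f\|_j\le cK^{-s}$ has probability at most $16/\nu$ for a suitable $c$. If $cK^{-s}$ were a confidence radius, this probability would be at least $(1-p)(1-2/\nu)$. That contradicts \eqref{Lambda}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $d\ge2$, $k>d/2$, $0\le j<k$ and $0<p<1$, and assume \eqref{noise}. The following statements hold for all integers $M,r\ge1$, with constants depending only on $d,k,j,p$.

{\rm(1)} For disjoint groups,
\[
\cR_1(M)\asymp M^{-\frac sd}+\Big(\frac{\sigma^2}{LM^{\theta}}\Big)^{\frac s{2k+2d-1}}+\Big(\frac{\sigma^2}L\Big)^{\frac s{2k+d}} .
\]
The upper bound needs only arithmetic means over fixed groups and a linear estimator.

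{\rm(2)} If each sample enters at most $r$ sums,
\[
\cR_r(M)\ge c\,\Big(\frac{\sigma^4}{L^2}\,M^{-1+\frac2{r(d+1)}}\Big)^{\frac s{4k+3d-1/r}} .
\]

{\rm(3)} For unrestricted linear statistics,
\[
\cR_M(M)\asymp M^{-\frac sd}+\Big(\frac{\sigma^2}L\Big)^{\frac s{2k+d}} .
\]
\end{theorem}
\begin{proof}
Put
\[
K_1=\big(\eps^{-2}M^\theta\big)^{\frac1{2k+2d-1}},\qquad K_2=\big(\eps^{-4}M^{1-\frac2{r(d+1)}}\big)^{\frac1{4k+3d-1/r}} .
\]
Both numbers are at least $1$. The right side in (1) has the order of $K_*^{-s}$, where $K_*=\min(M^{1/d},K_1,K_0)$. The right side in (2) is $cK_2^{-s}$.

\medskip
{\bf Step 1:} Lower bounds.

Let $K'$ be $M^{1/d}$ or $K_2$. If $r=1$, we also allow $K'=K_1$. Take $K=\Lambda\min(K',K_0)$, so that $\Lambda\le K\le\Lambda n$. We check the hypothesis of Lemma \ref{bayes}.

If $K_0\le K'$, then $K\ge K_0$ and $\tr\cI\le CK^d\le C\eps^2K^{2k+2d}$. Otherwise $K=\Lambda K'$. For $K'=M^{1/d}$, \eqref{Lambda} gives $\nu\ge2M$. For $K'=K_1$ or $K'=K_2$, the bound $\tr\cI\le C\eps^2K^{2k+2d}$ follows from \eqref{tr1} or \eqref{trr}, respectively. In every case $\cR_r(M)\ge c\min(K',K_0)^{-s}$. This proves all three lower bounds.

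\medskip
{\bf Step 2:} Upper bounds.

For (1), take $K=c_1K_*$ with a small constant $c_1\le1$. If $K<1$, the zero estimator has error at most $1\le CK_*^{-s}$. Otherwise put
\begin{align}\label{ell}
\ell=\big\lceil K(C_0/M)^{1/(d+1)}\big\rceil .
\end{align}
Either $\ell=1$, or $\ell^{d+1}\le2^{d+1}C_0K^{d+1}/M\le2^{d+1}C_0c_1^dK$. So $\ell^{d+1}\le K$ if $c_1$ is small. By \eqref{count} there are at most $M$ groups. By \eqref{noise},
\[
\ell^{d-1}K\le K^{2d/(d+1)}\le c_1n ,
\]
and Theorem \ref{stab} applies when $c_1\le c_0$. Since $K\le\min(K_0,K_1)$,
\[
\eps^2\ell^{d-1}K^d\le C\eps^2\big(K^d+K^{2d-1}M^{-\theta}\big)\le CK^{-2k}.
\]
Lemma \ref{tikh} gives $\E\|\widetilde f-f\|_j^2\le CK^{-2s}$. By Markov's inequality, $CK_*^{-s}$ is a confidence radius.

For (3), argue in the same way with $\ell=1$ and $K=c_1\min(M^{1/d},K_0)$, where $c_1\le1/3$. The function $\widetilde f$ is then determined by at most $(3K)^d\le M$ real coefficients. Each of them is a linear function of the samples, and we store these instead of the group means.
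\end{proof}

By (3), the accuracy of the full data is $D^{-s/d}$, and about $D$ linear statistics attain it. The next corollary gives the corresponding number of groups.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{main}, $\cR_1(M)\le CD^{-s/d}$ for $M\ge D^{1+1/d}$. Conversely, if $\cR_r(M)\le C_*D^{-s/d}$, then
\[
M\ge c\,D^{1+\frac{d-1}{d(rd+r-2)}} .
\]
If in addition $M\le C_*D$, then $r\ge c\log D$. Here $c$ also depends on $C_*$, but not on $r$.
\end{corollary}
\begin{proof}
If $M\ge K_0^{d+1}$, then $K_*=K_0$. Conversely, the hypothesis and part (2) give $K_2\ge cK_0$. Since $\eps^{-4}=K_0^{4k+2d}$, this implies $M^{1-2/(r(d+1))}\ge cK_0^{d-1/r}$. The exponent of $M$ lies in $[\frac13,1]$, and solving for $M$ gives the stated bound. The last assertion follows by taking logarithms.
\end{proof}

\begin{remark}
Well-conditioned overlapping weights give no gain in order. Suppose that the $w_i$, normalized in $L^2(\mu)$, have a Gram matrix with all eigenvalues at least $\lambda\in(0,1]$. Then $\tr\cI$ is at most $\lambda^{-1}$ times the first sum in \eqref{disj}. Since $\sum_i\mu(G_i)\le r$, we get $\tr\cI\le C\lambda^{-1}r^{1-\theta}KM^\theta$. For fixed $r$ and $\lambda$, the optimal order among such schemes is thus that of Theorem \ref{main}(1).
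\end{remark}

\begin{remark}\label{boxes}
The literal extension of \cite{czz} cuts the axes into $m_0,\ldots,m_d$ equal blocks, where each $m_a$ divides $n$, and stores the means over the $M=m_0\cdots m_d<L$ boxes. Let $m$ be the smallest of these numbers, so that $m\le M^{1/(d+1)}<n$. Let $x_a$ be a space variable with $m_a=m$, and take $a=1$ if there is none. For $f=m^{-k}\cos(2\pi mx_a)$, the field
\[
Wf=m^{-k}\cos(2\pi mt)\cos(2\pi mx_a)
\]
has mean zero on every box. Thus $f$ and $-f$ cannot be distinguished. For $p<1/2$, every confidence radius is at least $\|f\|_j\ge M^{-s/(d+1)}/\sqrt2$.
\end{remark}

\section{\bf Algorithm}

Given $M$, choose $K=c_1K_*$ and $\ell$ as in \eqref{ell}. The group of a sample $(t,x)$ is found by a bounded number of roundings. If $t\ge\frac12$, it is given by the cube containing $(t,x)$. If $t<\frac12$, the integer $\lfloor t/T\rfloor$ determines the layer and its direction $(a,v)$. With $x'=x-t\omega$ one computes
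\[
i_b=\Big\lfloor Bx_b'+\frac12\Big\rfloor\quad(b\neq a),\qquad i_a=\Big\lfloor A\,v\cdot x'-\ell\sum_{b\ne a}v_bi_b+\frac12\Big\rfloor .
\]
The sample belongs to the plank with $\gamma_a=i_a/A$ and $\gamma_b=i_b/B$ modulo $1$. One pass through the data thus produces all the means $\widetilde Y_i$.

The functional $g\mapsto M_i(Wg)$ is represented in $H^k$ by the function $\psi_i$ with
\[
\hat\psi_i(\xi)=\langle\xi\rangle^{-2k}M_i\big(\cos(2\pi|\xi|t)\,e^{-2\pi\ii\xi\cdot x}\big).
\]
By the Euler equation of \eqref{Phi}, $f_*=\sum_i\beta_i\psi_i$, where
\[
\sum_{i'}(\psi_i,\psi_{i'})_k\,\beta_{i'}+\frac{\alpha}{\mu(G_i)}\,\beta_i=\widetilde Y_i .
\]
This system is positive definite and has size at most $M$, and its matrix does not depend on the observed values. The output is $f_*^{\le K}$.

\section{\bf An example}

Consider the first derivatives of a vibrating periodic membrane, so that $d=k=2$ and $j=1$. Fix $\sigma$ and $p<1/2$, and let $L$ be large. Then $D\asymp L^{1/3}$, and Theorem \ref{main} gives
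\[
\cR_1(M)\asymp M^{-1/2}+L^{-1/7}M^{-1/21}+L^{-1/6}.
\]
The middle term dominates for $L^{6/19}\le M\le L^{1/2}$. Table \ref{tab} compares four kinds of preprocessing. Its entries follow from Theorem \ref{main}, Corollary \ref{cor} and Remark \ref{boxes}, and involve no simulation.

\begin{table}[h]
\caption{Orders for $d=k=2$ and $j=1$}\label{tab}
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
Stored numbers & Radius for $M\asymp L^{1/3}$ & Least $M$ for radius $O(L^{-1/6})$\\
\hline
Means over equal boxes & $\gtrsim L^{-1/9}$ & $\gtrsim L^{1/2}$\\
Best disjoint groups & $\asymp L^{-10/63}$ & $\asymp L^{1/2}$\\
Best groups with $r=2$ & $\gtrsim L^{-40/243}$ & $\gtrsim L^{3/8}$\\
Best linear statistics & $\asymp L^{-1/6}$ & $\asymp L^{1/3}$\\
\hline
\end{tabular}
\end{center}
\end{table}

\end{document}
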